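\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\SPoA}{\mathsf{SPoA}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Exact Strong Price of Anarchy of Egalitarian and Nash Bargaining Cost-Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who share a hotel room or a ride may divide the bill so that everyone saves the same amount. This is the egalitarian bargaining solution, and the Nash bargaining solution is closely tied to it. We study the inefficiency of these mechanisms when self-interested participants form coalitions of size at most $K$ and costs are monotone. Chau and Elbassioni bounded the strong price of anarchy (SPoA) between $\Omega(\log K)$ and $O(\sqrt K\log K)$, and a later paper stated an upper bound of $O(\log K)$. We determine the SPoA exactly for every $K$, as the solution of an explicit one-variable minimization, and show that it equals $\sqrt{2K}-\frac56+O(1/\sqrt K)$. In particular, the logarithmic upper bound is false. The exact value is approached by instances with a unique stable coalition structure, and a second family of instances gives a lower bound of $\sqrt{2K}-\frac52$ for submodular costs. Finally, among the mechanisms that divide savings in proportion to a fixed positive continuous function of the default costs, only proportional-split has logarithmic SPoA; all others have SPoA $\Omega(\sqrt K)$.
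\end{abstract}

\section{Introduction}

In the sharing economy, users often arrange among themselves who shares with whom. Travelers look for roommates, commuters for fellow passengers, and households for partners with whom to pool energy storage. Each group has a limited size, and each user tries to join the group in which his own payment is lowest. The rule for dividing the bill therefore decides which groups form, and hence how much is spent in total.

Chau and Elbassioni \cite{CE} modeled this process as a coalition formation game with monotone costs and at most $K$ participants per coalition. They measured its inefficiency by the \emph{strong price of anarchy} (SPoA) \cite{AFM}, the worst ratio between the cost of a stable coalition structure and the optimal cost. Three of their fairness principles are as follows.
\begin{enumerate}
\item \emph{Equal-split}: all members pay the same amount.
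\item \emph{Proportional-split}: all members pay the same fraction of their default costs, that is, of what they would pay alone.
\item \emph{Bargaining}: all members save the same amount (the egalitarian solution), or the product of their savings is maximized (the Nash solution).
\end{enumerate}
The first two have SPoA $\Theta(\log K)$. For bargaining, \cite{CE} left a gap between $\Omega(\log K)$ and $O(\sqrt K\log K)$. Chau, Elbassioni and Zhou \cite[Theorem~2]{CEZ} later stated the bound $O(\log K)$, and concluded that the three principles have the same order of inefficiency.

This paper shows that they do not, and finds the exact SPoA of the bargaining solutions.

\begin{table*}[!t]
\centering
\caption{Strong price of anarchy of the egalitarian and Nash bargaining solutions.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline\hline
 & Lower bound & Upper bound\\
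\hline
Monotone costs \cite{CE} & $\Omega(\log K)$ & $O(\sqrt K\log K)$\\
Monotone costs \cite{CEZ} & & $O(\log K)$ (disproved here)\\
\hline
Monotone costs (Theorems~\ref{thm:exact} and~\ref{thm:value}) & \multicolumn{2}{c}{exactly $V_K=\sqrt{2K}-\frac56+O(1/\sqrt K)$}\\
\hline
Monotone submodular costs (Theorem~\ref{thm:sub}) & $\sqrt{2K}-\frac52$ & $V_K\le\sqrt{2K}$\\
\hline\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

The first three results below hold for the egalitarian solution and for the Nash solution, with or without the requirement of non-negative payments. See Table~\ref{tab:summary} for a comparison.
\begin{enumerate}
\item For monotone costs and every $K$, the SPoA equals a number $V_K$ given by an explicit recurrence with one free parameter. We prove that
\[
\sqrt{2K+1}-1\le V_K\le\sqrt{2K}
\]
and $V_K=\sqrt{2K}-\frac56+O(1/\sqrt K)$.

\item The value $V_K$ is approached by hotel room sharing instances, with location-dependent rates, that have only one stable coalition structure. Thus selecting the best stable structure does not improve the worst case.

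\item For monotone submodular costs, the SPoA is still at least $\sqrt{2K}-\frac52$. This example is short, and it suffices by itself to disprove the $O(\log K)$ bound.

\item Suppose savings are divided in proportion to $w(c_i)$, where $c_i$ is the default cost and $w$ is a fixed positive continuous function. Unless this rule is proportional-split, its SPoA for monotone costs is $\Omega(\sqrt K)$, with a constant depending on $w$.
\end{enumerate}

\section{Related Work}

The closest work is \cite{CE}, whose Theorem~4 gives the bound $O(\sqrt K\log K)$ and whose conclusion raises the question of tightness. That proof loses a factor $\sqrt K+1$ by splitting the optimal coalitions, and a logarithmic factor by summing payments along a chain of subcoalitions. The second step is related to the summability of Roughgarden and Sundararajan \cite{RS}. Like \cite{CE}, we analyze one optimal coalition at a time, using the fact that its subsets do not block. However, we keep the constraints of all its subsets in a single linear program. Our examples borrow the grid layout of the equal-split example in \cite{CE}, in which a stable structure cuts across a cheap one. That example has identical default costs. Ours have gradually increasing default costs, which is what produces the square root.

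The paper \cite{CEZ} uses the same monotonicity assumption, egalitarian payments and notion of blocking as we do. Our lower bounds therefore contradict its Theorem~2. It also gives a lower bound of $\Omega(\log K)$, assuming $\mathrm P\ne\mathrm{NP}$, for mechanisms whose stable structures can be found in polynomial time; our results do not bear on this. For $K=2$, an upper bound of $\frac32$ for egalitarian ride-sharing appears in \cite{CSZ}, in agreement with $V_2=\frac32$.

Stability under equal division goes back to Farrell and Scotchmer \cite{FS}, and Pycia \cite{Pycia} studied it for Nash bargaining and other sharing rules. In the present model, stable structures exist under both bargaining solutions \cite[Theorems~10 and~11]{CE}. Our concern is their cost.

Two of our tools are standard in other areas. Our linear program is a factor-revealing program in the sense of Jain et al.\ \cite{JMMSV}, and its constraints resemble those for greedy facility location. To find the constant $\frac56$, we treat its dual solution as a perturbed renewal equation for the uniform distribution (see \cite[Ch.~XI]{Feller} for renewal theory), and apply a Doeblin-type contraction argument.

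\section{Model}

We use the model of \cite{CE}. Throughout, $x^+\triangleq\max\{x,0\}$, $[k]\triangleq\{1,\dots,k\}$ and $\cH_K\triangleq\sum_{k=1}^K\frac1k$.

\subsection{Problem Formulation}

An instance consists of a finite set $\cN$ of participants and a cost function $c(\cdot)$ on its subsets, such that:
\begin{enumerate}
\item[(C1)] $c(\varnothing)=0$, and $c(G)>0$ for $G\ne\varnothing$;
\item[(C2)] $c(H)\le c(G)$ whenever $H\subseteq G$ (\emph{monotonicity}).
\end{enumerate}
A \emph{coalition} is a non-empty set of at most $K$ participants. A \emph{coalition structure} $\cP$ is a partition of $\cN$ into coalitions, and its cost is $c(\cP)\triangleq\sum_{G\in\cP}c(G)$. We write $\cP^\ast$ for a structure of minimum cost.

The \emph{default cost} of $i$ is $c_i\triangleq c(\{i\})$. The \emph{surplus} and the \emph{average surplus} of a coalition $G$ are
\[
\sigma(G)\triangleq\sum_{i\in G}c_i-c(G),\qquad g(G)\triangleq\frac{\sigma(G)}{|G|}.
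\]
The function $x\mapsto\sum_{i\in G}(c_i-x)^+$ is continuous, and it decreases strictly from $+\infty$ until it reaches zero. Let $\lambda(G)$ be the unique point at which it equals $c(G)$. Then
\begin{equation}\label{eq:level}
\lambda(G)\le x\iff\sum_{i\in G}(c_i-x)^+\le c(G),
\end{equation}
and the same equivalence holds with both inequalities strict.

\subsection{Cost-Sharing Mechanisms}

A mechanism charges each member $i$ of a coalition $G$ a payment $p_i(G)$, giving him utility $u_i(G)\triangleq c_i-p_i(G)$. All mechanisms in this paper are \emph{budget balanced}: $\sum_{i\in G}p_i(G)=c(G)$, or equivalently $\sum_{i\in G}u_i(G)=\sigma(G)$.
\begin{enumerate}
\item {\bf Egalitarian Solution}: $u_i(G)=g(G)$ for all $i\in G$.
\item {\bf Nash Solution}: the utilities maximize $\prod_{i\in G}u_i$ subject to budget balance and $u_i\ge0$.
\item {\bf Nash Solution with Non-negative Payments}: the same, with the further constraints $u_i\le c_i$.
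\end{enumerate}
If $\sigma(G)<0$, the last two problems are infeasible, and we allow any budget balanced payments. This choice has no effect on stability, as explained next.

\subsection{Stable Coalition and Strong Price of Anarchy}

A coalition $G$ \emph{blocks} a structure $\cP$ if each member of $G$ has strictly higher utility in $G$ than in $\cP$. A structure is \emph{stable} if no coalition blocks it. For a given mechanism,
\[
\SPoA_K\triangleq\sup\frac{c(\hat\cP)}{c(\cP^\ast)},
\]
where the supremum is over all instances and all their stable structures $\hat\cP$.

A singleton has utility zero, so all utilities in a stable structure are non-negative. A coalition of negative surplus gives some member negative utility. Hence it belongs to no stable structure, and it blocks no structure with non-negative utilities.

\section{Preliminary Results}

We treat the three bargaining mechanisms together. Call a budget balanced mechanism \emph{admissible} if every coalition $G$ with $\sigma(G)\ge0$ satisfies
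\begin{equation}\label{eq:adm}
\min\{c_i,g(G)\}\le u_i(G)\le\lambda(G)\quad\text{for all }i\in G.
\end{equation}

\begin{lemma}\label{lem:adm}
The three bargaining mechanisms are admissible. Under any admissible mechanism, if $\sigma(G)\ge0$ and the members of $G$ have equal default costs, then each pays $c(G)/|G|$.
\end{lemma}

\begin{proof}
Let $\sigma(G)\ge0$. We have
\[
\sum_{i\in G}(c_i-g(G))^+\ge\sum_{i\in G}(c_i-g(G))=c(G),
\]
so $g(G)\le\lambda(G)$. Thus the egalitarian solution is admissible. The Nash solution coincides with it, by the inequality of arithmetic and geometric means.

With non-negative payments, the Nash solution has the known form $u_i=\min\{c_i,\lambda(G)\}$ \cite{AEMNP}, which satisfies \eqref{eq:adm}. We recall why. If $\sigma(G)=0$, then all $u_i$ and $\lambda(G)$ vanish. Otherwise, the optimal product is positive. If $u_i<u_j$ and $u_i<c_i$, a small transfer of utility from $j$ to $i$ would increase it. Hence $u_i=\min\{c_i,x\}$ with $x=\max_ju_j$, and budget balance gives $x=\lambda(G)$.

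Finally, equal default costs imply $g(G)=\lambda(G)=c_i-c(G)/|G|<c_i$, so the two bounds in \eqref{eq:adm} coincide.
\end{proof}

The following program describes one optimal coalition with cost normalized to one. The variable $a_k$ is the default cost of its $k$-th member, and $v_k$ is his utility in a stable structure.
\begin{align}
(\mathrm P_K)\quad V_K\triangleq{}&\max_{a,v}\ \sum_{k=1}^K(a_k-v_k)\notag\\
\text{subject to}\quad&\sum_{j=1}^k(a_j-v_k)^+\le1,\quad k\in[K],\label{eq:lp}\\
&a_k\le1,\quad v_k\ge0,\quad k\in[K].\notag
\end{align}
This is a linear program, because \eqref{eq:lp} is equivalent to
\begin{equation}\label{eq:lpS}
\sum_{j\in S}(a_j-v_k)\le1\quad\text{for all }S\subseteq[k].
\end{equation}
It is feasible and its objective is at most $K$, so the maximum is attained. Set $V_0\triangleq0$.

\begin{lemma}\label{lem:normal}
For $K\ge1$ we have $V_K\ge V_{K-1}+\frac1K$. Moreover, $(\mathrm P_K)$ has an optimal solution with $v_1\le\dots\le v_K$ and
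\[
K(a_k-v_k)\ge a_k>0\quad\text{for all }k\in[K].
\]
\end{lemma}

\begin{proof}
Appending $(a_K,v_K)=(1,1-\frac1K)$ to a feasible solution of $(\mathrm P_{K-1})$ gives a feasible solution of $(\mathrm P_K)$. This proves the first claim.

Take an optimal solution of $(\mathrm P_K)$. If $a_k\le v_k$ for some $k$, deleting this pair gives a feasible solution of $(\mathrm P_{K-1})$ of value at least $V_K$, a contradiction. So all $a_k$ are positive.

Sort the $a_k$ in non-decreasing order, leaving the $v_k$ in place. This preserves the objective and does not increase any sum in \eqref{eq:lp}. By optimality, $v_k$ is now the least non-negative number satisfying \eqref{eq:lp}, so it is non-decreasing in $k$. If $v_k=0$, the claimed inequality is clear. If $v_k>0$, then \eqref{eq:lp} is tight. Its largest term is the last one, so $a_k-v_k\ge1/k\ge a_k/K$.
\end{proof}

\section{Bargaining Based Cost-Sharing Mechanisms}

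We first show that $(\mathrm P_K)$ captures the SPoA without any loss. We then solve the program, and finally consider submodular costs.

\begin{theorem}\label{thm:exact}
For every $K\ge1$ and every admissible mechanism, in particular for the egalitarian solution and both Nash solutions,
\[
\SPoA_K=V_K.
\]
Moreover, for every $\varepsilon>0$ there is an instance with $K^2$ participants and exactly one stable coalition structure $\hat\cP$, for which $c(\hat\cP)/c(\cP^\ast)\ge V_K/(1+2\varepsilon)$.
\end{theorem}

\subsection{Bounding Strong Price of Anarchy}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Let $\hat\cP$ be stable, with payments $\hat p_i$ and utilities $\hat u_i\ge0$. Fix $G\in\cP^\ast$. List the members of $G$ with $\hat p_i>0$ as $i_1,\dots,i_m$, in non-decreasing order of $\hat u_i$. Put
\[
a_k=\frac{c_{i_k}}{c(G)},\qquad v_k=\frac{\hat u_{i_k}}{c(G)}.
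\]
Then $v_k\ge0$, and $a_k\le1$ by monotonicity.

Suppose that \eqref{eq:lpS} fails for some $k$. Then a non-empty set $H\subseteq\{i_1,\dots,i_k\}$ satisfies
\[
\sum_{i\in H}(c_i-\hat u_{i_k})>c(G)\ge c(H).
\]
Hence $g(H)>\hat u_{i_k}\ge\hat u_i\ge0$ for all $i\in H$. Also $c_i>\hat u_i$, because $\hat p_i>0$. By \eqref{eq:adm}, $u_i(H)>\hat u_i$ for all $i\in H$. So $H$ blocks $\hat\cP$, a contradiction.

Thus $(a,v)$ is feasible for $(\mathrm P_m)$. The omitted payments are non-positive, so Lemma~\ref{lem:normal} gives
\[
\sum_{i\in G}\hat p_i\le V_m\,c(G)\le V_K\,c(G).
\]
Summing over $G\in\cP^\ast$ and using budget balance, we obtain $c(\hat\cP)\le V_K\,c(\cP^\ast)$.
\end{proof}

\subsection{Tight Example}\label{sec:tight}

Let $\cN=[K]\times[K]$, with rows $R_l\triangleq\{l\}\times[K]$ and columns $C_k\triangleq[K]\times\{k\}$. The \emph{top index} of a coalition is the largest $k$ such that it meets $C_k$.

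Take default costs $d_1,\dots,d_K>0$, a row rate $\beta\ge\max_kd_k$, and column rates $\gamma_k\ge d_k$. Let $M$ exceed $K\beta$ and every $\gamma_k$. The \emph{grid instance} assigns to each non-empty set $G$ the cost
\[
c(G)=\begin{cases}
d_k,&|G|=1,\ G\subseteq C_k,\\
\beta,&|G|\ge2,\ G\subseteq R_l\text{ for some }l,\\
\gamma_k,&|G|\ge2,\ G\subseteq C_k,\\
M,&\text{otherwise}.
\end{cases}
\]
This function is monotone, and coalitions of the last kind have negative surplus.

The grid instance is a hotel room sharing problem for a single night. There is one location for each participant, each row, each column and the whole grid, with the rates above. A traveler accepts the four locations whose sets contain him. Then $c(G)$ is the lowest rate of a location accepted by all members of $G$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
The case $K=1$ is trivial, since $V_1=1$. For $K\ge2$, take $(a,v)$ from Lemma~\ref{lem:normal} and set
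\[
d_k=a_k+\varepsilon,\quad\beta=1+2\varepsilon,\quad\gamma_k=K(a_k-v_k)+\varepsilon.
\]
Then $\beta\ge d_k>0$ and $\gamma_k\ge d_k$, as required. By Lemma~\ref{lem:adm}, the coalition $C_k$ gives each member the utility
\[
\bar u_k\triangleq d_k-\frac{\gamma_k}K=v_k+\varepsilon-\frac\varepsilon K>0.
\]
We claim the following.
\begin{quote}
$(\ast)$ If a coalition $G\ne C_k$ has top index $k$ and $\sigma(G)\ge0$, then $u_i(G)<\bar u_k$ for all $i\in G$.
\end{quote}
A singleton gives utility zero. A larger proper subset of $C_k$ gives utility $d_k-\gamma_k/|G|<\bar u_k$. The only other possibility is that $G$ lies in a row and $|G|\ge2$. Then \eqref{eq:lp} gives
\begin{align*}
\sum_{i\in G}(c_i-\bar u_k)^+&\le\sum_{j=1}^k\Big(a_j-v_k+\frac\varepsilon K\Big)^+\\
&\le1+\varepsilon<c(G).
\end{align*}
So $u_i(G)\le\lambda(G)<\bar u_k$, which proves $(\ast)$.

Let $\hat\cP=\{C_1,\dots,C_K\}$. A coalition blocking $\hat\cP$ would have positive surplus and would not be a column. By $(\ast)$, its members in its top column would lose. Hence $\hat\cP$ is stable.

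Suppose that $\cP\ne\hat\cP$ is also stable, and let $k$ be the largest index with $C_k\notin\cP$. In $\cP$, each member of $C_k$ belongs to a coalition other than $C_k$ with top index $k$ and non-negative surplus. By $(\ast)$, $C_k$ blocks $\cP$, a contradiction.

Finally, $c(\hat\cP)=\sum_k\gamma_k\ge KV_K$, whereas the rows form a structure of cost $K(1+2\varepsilon)$. This gives the stated ratio. Letting $\varepsilon\to0$ yields $\SPoA_K\ge V_K$.
\end{proof}

\subsection{Evaluating Strong Price of Anarchy}

For a real parameter $r\ge0$, let $t_1\triangleq0$, and for $k\in[K]$ define
\begin{equation}\label{eq:rec}
\begin{split}
W_k(\theta)&\triangleq\sum_{j=1}^k(t_j+1-\theta)^+,\\
t_{k+1}&\triangleq\min\{\theta\ge0:W_k(\theta)\le r\}.
\end{split}
\end{equation}
One may think of unit-length jobs running in parallel, where a new job starts as soon as the remaining work is at most $r$. Put
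\[
T_K(r)\triangleq t_{K+1},\quad Q_K(r)\triangleq\sum_{j=1}^K\big((t_j+1-t_{K+1})^+\big)^2.
\]

\begin{theorem}\label{thm:value}
For every $K\ge1$,
\begin{gather}
V_K=\min_{r\ge0}\big(r+T_K(r)\big),\label{eq:formula}\\
\sqrt{2K+1}-1\le V_K\le\sqrt{2K}.\label{eq:bounds}
\end{gather}
As $K\to\infty$,
\begin{equation}\label{eq:asym}
V_K=\sqrt{2K}-\frac56+O\Big(\frac1{\sqrt K}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:dual}--\ref{lem:Q}, stated below. Lemma~\ref{lem:dual} gives \eqref{eq:formula}.

For the upper bound in \eqref{eq:bounds}, take $(a,v)$ from Lemma~\ref{lem:normal}, so that $0\le v_j<a_j\le1$. Let
\[
F(x)\triangleq\sum_{j:\,v_j\le x}(a_j-x)^+.
\]
If this sum is non-empty, apply \eqref{eq:lp} to the largest $k$ with $v_k\le x$. It follows that $F(x)\le1$ for all $x$. Therefore
\[
\frac12\sum_{j=1}^K(a_j-v_j)^2=\int_0^1F(x)\dd x\le1,
\]
and the Cauchy--Schwarz inequality gives $V_K\le\sqrt{2K}$.

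For the lower bound, Lemma~\ref{lem:area} implies
\begin{equation}\label{eq:Tlow}
T_K(r)\ge\frac{K-r}{2r+1}.
\end{equation}
Hence, for all $r\ge0$,
\[
r+T_K(r)\ge\frac{2r+1}2+\frac{2K+1}{2(2r+1)}-1\ge\sqrt{2K+1}-1.
\]

To prove \eqref{eq:asym}, let $r^\ast$ attain the minimum in \eqref{eq:formula}. Both $r^\ast$ and $T_K(r^\ast)$ are at most $\sqrt{2K}$, so \eqref{eq:Tlow} gives $r^\ast\ge\sqrt{K/8}-1$. For large $K$, therefore, $r^\ast$ lies in the interval
\[
I_K\triangleq\big[\tfrac14\sqrt K,\ \sqrt{2K}\big].
\]
Uniformly for $r\in I_K$, Lemmas~\ref{lem:area} and~\ref{lem:Q} give $(2r+1)T_K(r)=K-\frac23r+O(1)$. Thus
\[
r+T_K(r)=r+\frac K{2r+1}-\frac13+O\Big(\frac1{\sqrt K}\Big).
\]
The minimum of $r+\frac K{2r+1}$ is $\sqrt{2K}-\frac12$. It is attained at $r=\frac12(\sqrt{2K}-1)$, which also lies in $I_K$ for large $K$. This proves \eqref{eq:asym}.
\end{proof}

\begin{lemma}\label{lem:dual}
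We have $V_K\le r+T_K(r)$ for all $r\ge0$, with equality for some $r\ge0$.
\end{lemma}

\begin{lemma}\label{lem:area}
For all $r\ge0$, we have $Q_K(r)\le r$ and
\[
E\triangleq(2r+1)T_K(r)-K+Q_K(r)\ge0.
\]
If $r>0$, then also $E\le\frac K{4r^2}+\frac1r$.
\end{lemma}

\begin{lemma}\label{lem:Q}
As $K\to\infty$, we have $Q_K(r)=\frac23r+O(1)$ uniformly for $r\in I_K$.
\end{lemma}

The three lemmas are proved in the Appendix.

As an illustration, $r=1$ gives $(t_2,\dots,t_5)=(0,\frac12,\frac56,\frac76)$. Since $V_K\ge\cH_K$ by Lemma~\ref{lem:normal}, we get $V_K=\cH_K$ for $K\le3$. For $K=4$, the solution $a=(\frac12,\frac12,1,1)$, $v=(0,0,\frac13,\frac12)$ is feasible and has value $1+t_5$. So $V_4=\frac{13}6>\cH_4$. Thus bargaining exceeds the equal-split guarantee $\cH_K$ of \cite[Theorem~2]{CE} already at $K=4$.

\subsection{Submodular Costs}

A cost function is \emph{submodular} if the marginal cost of adding a participant to a set does not increase as the set grows. Grid instances need not have this property. The next theorem shows that imposing it lowers the SPoA by at most an additive constant.

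\begin{theorem}\label{thm:sub}
For every $K\ge2$, there is an instance with a monotone submodular cost function and a structure $\hat\cP$, stable under every admissible mechanism, such that
\[
\frac{c(\hat\cP)}{c(\cP^\ast)}>\sqrt{2K}-\frac52.
\]
\end{theorem}

\begin{proof}
Use the participants, rows and columns of Sec.~\ref{sec:tight}. Let $m$ be the least positive integer with $m(m-1)/2\ge K-1$, and let $B=(m+1)/2$. Give each member of $C_k$ the weight $d_k=1+(k-1)/m$, and write $d(S)$ for the total weight of a set $S$. Define
\begin{equation}\label{eq:sub}
c(G)=\min\Big\{K,\ \sum_{l=1}^K\min\{B,\,d(G\cap R_l)\}\Big\}.
\end{equation}
Monotone submodular functions are closed under sums and under taking the minimum with a constant. So $c(\cdot)$ is monotone and submodular.

Since $1\le d_k\le\min\{B,K\}$, the members of $C_k$ have default cost $d_k$, and $c(C_k)=K$. Let $\hat\cP$ consist of the columns. By Lemma~\ref{lem:adm}, everyone pays $1$, and the members of $C_k$ have utility $d_k-1\ge0$.

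Consider a coalition $G$ with $\sigma(G)\ge0$ and top index $k$, and put $x=d_k-1$. A member in column $j\le k$ contributes $(1-\frac{k-j}m)^+\le1$ to $\sum_{i\in G}(c_i-x)^+$. So the whole sum is at most $K$. The contribution of row $R_l$ is at most $d(G\cap R_l)$, because $x\ge0$. It is also at most
\[
\sum_{h=0}^{m-1}\Big(1-\frac hm\Big)=B.
\]
Hence the sum is at most $c(G)$, and $\lambda(G)\le x$ by \eqref{eq:level}. By \eqref{eq:adm}, the members of $G\cap C_k$ do not gain in $G$. Thus $\hat\cP$ is stable.

The columns cost $K^2$ in total and the rows cost at most $KB$, so the ratio is at least $2K/(m+1)$. Minimality of $m$ gives $(m-1)(m-2)<2(K-1)$, whence $m<\sqrt{2K}+\frac32$. Therefore
\[
\frac{2K}{m+1}>\frac{2K}{\sqrt{2K}+\frac52}>\sqrt{2K}-\frac52.\qedhere
\]
\end{proof}

The example shows where the inefficiency comes from. To attract a member of its top column, a coalition must beat his current saving. In any row, at most $m\approx\sqrt{2K}$ of its members have default costs above that saving, and only they can contribute to the bill.

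\section{Unequal Bargaining Powers}

One may try to avoid this loss by letting bargaining power depend on the default cost. For a function $w:(0,\infty)\to(0,\infty)$, define the \emph{$w$-weighted mechanism} by
\[
u_i(G)=\frac{w(c_i)}{\sum_{j\in G}w(c_j)}\,\sigma(G).
\]
For positive surplus, it maximizes the asymmetric Nash product $\prod_iu_i^{w(c_i)}$. A constant $w$ gives the egalitarian solution. If $w(x)/x$ is constant, we get proportional-split, whose SPoA is at most $\ln K+2$ \cite[Theorem~3]{CE}. No other continuous $w$ has logarithmic SPoA.

\begin{theorem}\label{thm:weights}
Let $w:(0,\infty)\to(0,\infty)$ be continuous, with $w(x)/x$ not constant. There is $\delta_w>0$ such that the $w$-weighted mechanism has $\SPoA_K\ge\delta_w\sqrt K$ for all sufficiently large $K$.
\end{theorem}

\begin{proof}
Let $\phi(x)=x/w(x)$. Choose $0<\alpha<\beta$ such that $\phi([\alpha,\beta])=[y,y+\Delta]$ with $\Delta>0$. Let $w_0$ and $w_1$ be the minimum and maximum of $w$ on $[\alpha,\beta]$. Fix $\delta\in(0,\alpha]$ small enough that
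\begin{equation}\label{eq:delta}
w_1\frac\delta{w_0}\Big(1+\frac\delta{w_0\Delta}\Big)\le\beta.
\end{equation}
Let $K\ge(\beta/\delta)^2$ and $q=\delta/\sqrt K$. Choose $d_k\in[\alpha,\beta]$ with $\phi(d_k)=y+k\Delta/K$. Consider the grid instance with these default costs, row rate $\beta$, and column rates $\gamma_k=Kq\ge\beta$.

In the structure formed by the columns, everyone pays $q\le\alpha$, so utilities are non-negative. Singletons, subsets of columns and coalitions of negative surplus do not block it.

It remains to consider a coalition $G$ inside a row, with $|G|\ge2$ and top index $k$. Put
\[
x=\frac{d_k-q}{w(d_k)}\ge\phi(d_k)-\frac q{w_0}.
\]
The member in column $k$ gains only if $\sigma(G)>x\sum_{i\in G}w(c_i)$, that is, only if
\[
\sum_{i\in G}w(c_i)\big(\phi(c_i)-x\big)>\beta.
\]
But by \eqref{eq:delta}, the left side is at most
\[
w_1\sum_{h\ge0}\Big(\frac q{w_0}-\frac{h\Delta}K\Big)^+\le w_1\frac q{w_0}\Big(1+\frac{qK}{w_0\Delta}\Big)\le\beta.
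\]
So the columns form a stable structure. They cost $K^2q$ and the rows cost $K\beta$, which proves the theorem with $\delta_w=\delta/\beta$.
\end{proof}

\section{Conclusion}

For monotone costs and coalitions of size at most $K$, the egalitarian and Nash bargaining solutions have strong price of anarchy exactly $V_K=\sqrt{2K}-\frac56+O(1/\sqrt K)$. This closes the gap left in \cite{CE} and corrects the logarithmic bound stated in \cite{CEZ}. In the worst case, equalizing savings is much more expensive than equalizing payments or relative savings.

For submodular costs, our bounds differ by an additive constant, and the exact value remains open. It would also be of interest to determine the SPoA for geometric costs, such as taxi rides in the plane.

\section*{Appendix}

\subsection{Basic Properties of the Recurrence}

Fix $r\ge0$, write $T=T_K(r)$ and $Q=Q_K(r)$, and put $W_0=0$. Since $W_k\ge W_{k-1}$, we have
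\[
0=t_1\le t_2\le\dots\le t_{K+1}=T.
\]
By continuity of $W_k$ and the identity $W_k(t_k)=W_{k-1}(t_k)+1$,
\begin{align}
W_k(t_{k+1})&\le r,&&\text{with equality if }t_{k+1}>0,\label{eq:right}\\
W_k(t_k)&\le r+1,&&\text{with equality if }t_k>0.\label{eq:left}
\end{align}

We call the non-empty intervals $[t_k,t_{k+1})$ \emph{phases}. They partition $[0,T)$. For $\theta\in[0,T)$, define
\begin{gather*}
J(\theta)\triangleq\{j\in[K]:t_j\le\theta<t_j+1\},\\
n(\theta)\triangleq|J(\theta)|,\qquad W(\theta)\triangleq\sum_{j\in J(\theta)}(t_j+1-\theta).
\end{gather*}
On the phase $[t_k,t_{k+1})$ we have $J(\theta)\subseteq[k]$ and $W=W_k$. Moreover, $W_k'=-n$ there, except at finitely many points. Hence \eqref{eq:right} and \eqref{eq:left} give
\begin{equation}\label{eq:phase}
r\le W(\theta)\le r+1,\qquad\int_{t_k}^{t_{k+1}}n(\theta)\dd\theta\le1.
\end{equation}

\subsection{Solving the Dual Program}

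\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $(a,v)$ be feasible for $(\mathrm P_K)$. On the phase $[t_k,t_{k+1})$, constraint \eqref{eq:lpS} gives
\[
\sum_{j\in J(\theta)}a_j\le1+v_k\,n(\theta).
\]
Integrating over $[0,T)$, and using \eqref{eq:phase} and $v_k\ge0$, we obtain
\[
\sum_{j=1}^Ka_j\min\{1,T-t_j\}\le T+\sum_{k=1}^Kv_k.
\]
Since $a_j\le1$ and $1-\min\{1,T-t_j\}=(t_j+1-T)^+$, we also have
\[
\sum_{j=1}^Ka_j\big(1-\min\{1,T-t_j\}\big)\le W_K(T)\le r.
\]
Adding the two inequalities shows that $V_K\le r+T_K(r)$.

For equality, consider the dual of $(\mathrm P_K)$. It has variables $y_{k,S}\ge0$ for $k\in[K]$ and $S\subseteq[k]$, and $z_j\ge0$ for $j\in[K]$:
\begin{align*}
(\mathrm D_K)\quad&\min_{y,z}\ \sum_{k,S}y_{k,S}+\sum_jz_j\\
\text{subject to}\quad&z_j+\sum_k\sum_{S\ni j}y_{k,S}=1,\quad j\in[K],\\
&\sum_S|S|\,y_{k,S}\le1,\quad k\in[K].
\end{align*}
Take an optimal solution and set
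\[
r=\sum_jz_j,\quad\tau_k=\sum_{l<k}\sum_Sy_{l,S},\quad x_{jl}=\sum_{S\ni j}y_{l,S}.
\]
Strong duality gives $V_K=r+\tau_{K+1}$.

We have $x_{jl}=0$ for $l<j$, $x_{jl}\le\tau_{l+1}-\tau_l$, and $\sum_lx_{jl}=1-z_j\le1$. Thus, for $j\le k$,
\[
\sum_{l\le k}x_{jl}\le\min\{1,\tau_{k+1}-\tau_j\}.
\]
The sum of all $x_{jl}$ is $K-r$, and $\sum_jx_{jl}\le1$ for each $l$. Therefore
\[
\sum_{j\le k}\sum_{l\le k}x_{jl}\ge(K-r)-(K-k)=k-r.
\]
Combining the last two inequalities gives
\begin{equation}\label{eq:tau}
\sum_{j=1}^k(\tau_j+1-\tau_{k+1})^+\le r\quad\text{for all }k\in[K].
\end{equation}

Now run the recurrence \eqref{eq:rec} with this $r$. We have $t_1=\tau_1=0$. If $t_j\le\tau_j$ for all $j\le k$, then \eqref{eq:tau} gives $W_k(\tau_{k+1})\le r$, so $t_{k+1}\le\tau_{k+1}$. By induction, $r+T_K(r)\le r+\tau_{K+1}=V_K$.
\end{proof}

\subsection{Estimating the Recurrence}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
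Each number $(t_j+1-T)^+$ lies in $[0,1]$, so $Q\le W_K(T)\le r$. Integrating term by term,
\[
\int_0^TW(\theta)\dd\theta=\sum_{j=1}^K\int_{t_j}^T(t_j+1-\theta)^+\dd\theta=\frac{K-Q}2.
\]
It follows that
\begin{equation}\label{eq:E}
\frac E2=\int_0^T\Big(r+\frac12-W(\theta)\Big)\dd\theta.
\end{equation}
On the phase $[t_k,t_{k+1})$, $W$ agrees with the convex function $W_k$, whose end values are at most $r+1$ and $r$. So its average on the phase is at most $r+\frac12$, and $E\ge0$.

Now let $r>0$. Since $n\ge W\ge r$, \eqref{eq:phase} shows that each phase has length at most $1/r$. We bound \eqref{eq:E} by comparing $W_k$ with its chord on each phase.

The chord has average exactly $r+\frac12$, except possibly on the phase starting at zero, where its average is at least $r$. This exception contributes at most $1/(2r)$ to \eqref{eq:E}.

A term $(t_j+1-\theta)^+$ differs from its own chord only on a phase that has $t_j+1$ in its interior. There is at most one such phase for each $j$. If $t_j+1$ cuts it into pieces of lengths $h$ and $h'$, the area between the term and its chord is $hh'/2\le1/(8r^2)$.

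Altogether, $E/2\le1/(2r)+K/(8r^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
All implied constants below are absolute. For $r\in I_K$ and large $K$, Lemma~\ref{lem:area} gives $T\ge(K-r)/(2r+1)=\Omega(\sqrt K)$.

\emph{A renewal equation.} Let $A(\theta)\triangleq|\{j\in[K]:t_j\le\theta\}|$, so that $n(\theta)=A(\theta)-A(\theta-1)$. For $0\le\theta<T$,
\begin{equation}\label{eq:renew}
A(\theta)-W(\theta)=\int_0^\theta n(x)\dd x=\int_{\theta-1}^\theta A(x)\dd x,
\end{equation}
because all three expressions equal $\sum_{j:\,t_j\le\theta}\min\{1,\theta-t_j\}$. For $1\le\theta<T$, put
\[
f(\theta)\triangleq\int_{\theta-1}^\theta n(x)\dd x,\quad\eta(\theta)\triangleq W(\theta)-W(\theta-1).
\]
Subtracting \eqref{eq:renew} at $\theta-1$ from \eqref{eq:renew} at $\theta$ gives $n=f+\eta$. By \eqref{eq:phase}, $|\eta|\le1$.

\emph{Contraction.} The function $f$ is continuous and piecewise linear. Except at finitely many points,
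\[
f'(\theta)=n(\theta)-n(\theta-1)=f(\theta)+\eta(\theta)-n(\theta-1).
\]
For $1\le b\le T-1$ and $0\le s<1$, solving this equation gives
\begin{multline*}
f(b+s)=e^sf(b)\\
+\int_0^se^{s-x}\big(\eta(b+x)-n(b-1+x)\big)\dd x.
\end{multline*}
For $x\in[0,1]$, define
\[
\kappa_s(x)\triangleq\begin{cases}e^s-e^{s-x},&x\le s,\\ e^s,&x>s.\end{cases}
\]
Since $f(b)=\int_0^1n(b-1+x)\dd x$, $n=f+\eta$ and $|\eta|\le1$, we obtain
\begin{equation}\label{eq:kernel}
\Big|n(b+s)-\int_0^1\kappa_s(x)\,n(b-1+x)\dd x\Big|\le e^s\le e.
\end{equation}
The kernel satisfies $\int_0^1\kappa_s(x)\dd x=1$. It also satisfies $\kappa_s(x)\ge x$, because $e^s\ge1$, and $e^{s-x}(e^x-1)\ge x$ for $x\le s$.

Let $\omega(b)$ be the difference between the largest and smallest values of $n$ on $[b-1,b)$. In \eqref{eq:kernel}, write $\kappa_s(x)=x+(\kappa_s(x)-x)$. The integral against $x$ does not depend on $s$. The second part is non-negative with total mass $\frac12$, so the integral against it stays in a fixed interval of length $\omega(b)/2$. Therefore
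\[
\omega(b+1)\le\frac12\,\omega(b)+2e.
\]
Start at $b=T-\lfloor T\rfloor+1$, where $\omega(b)\le K$, and iterate $\lfloor T\rfloor-1$ times. As $T=\Omega(\sqrt K)$,
\[
\omega(T)\le4e+2^{1-\lfloor T\rfloor}K=O(1).
\]
So $n(\theta)=\nu+O(1)$ on $[T-1,T)$, where $\nu\triangleq n(T-1)$.

\emph{The last unit interval.} For $0\le x<1$, let $D(x)$ be the number of $j\in[K]$ with $t_j+1-T>x$. Put $\theta=T-1+x$, so that $D(x)=K-A(\theta)$. Since $T>0$, \eqref{eq:right} gives
\[
K-r=K-W_K(T)=\int_0^Tn(s)\dd s.
\]
Subtracting \eqref{eq:renew} and using \eqref{eq:phase}, we get
\[
D(x)=\int_\theta^Tn(s)\dd s+r-W(\theta)=\nu(1-x)+O(1).
\]
The numbers $(t_j+1-T)^+$ lie in $[0,1]$. Their sum is $r$ and the sum of their squares is $Q$. Hence
\begin{align*}
r&=\int_0^1D(x)\dd x=\frac\nu2+O(1),\\
Q&=\int_0^12xD(x)\dd x=\frac\nu3+O(1).
\end{align*}
Eliminating $\nu$ gives $Q=\frac23r+O(1)$.
\end{proof}

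\end{document}
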